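\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm, amsmath, amssymb, bm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{note}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\eqdis}{\overset{d}{=}}
\renewcommand{\vec}[1]{{\bm{#1}}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\proofpart}[2]{\par\addvspace{\medskipamount}\noindent\emph{\textbf{Part #1: #2.}} }
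\setlist[enumerate]{label=\upshape(\roman*)}

\title{Asymptotic representation and a sharp finite de~Finetti theorem for $\alpha$-symmetric distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
By classical theorems of \citet{Schoenberg1938} and \citet{CKS1983}, the $\alpha$-symmetric distributions in $\R^d$ with $\alpha=2$ or $\alpha=1$ are the scale mixtures of one explicit distribution. We prove that such a representation holds asymptotically for every fixed $\alpha\in(0,2)$. Consider the $\alpha$-symmetric distributions with no atom at the origin. As $d\to\infty$, the Hausdorff distance in total variation between this class and the scale mixtures of an explicit tilt of the product stable law tends to zero. We also obtain a finite de~Finetti theorem. Any $k$ coordinates of such a distribution are within $C_\alpha k/d$ of a scale mixture of independent stable variables, and this order is optimal. When $k/d$ converges, we find the exact limit of the worst-case distance. The limit is governed by the ratio of the expected to the largest observed Fisher information for the scale of a stable law. In contrast to the spherical case, it is smaller than one even for $k=d$. As an application, we determine the order of the smallest possible maximum scatter halfspace depth in this class for large $d$.
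\end{abstract}

\noindent\textbf{MSC classes:} Primary 62H05; 60G09; 60E07; 42A82

\section{Introduction: The extent of the $\alpha$-symmetric model}

Spherically symmetric distributions have a simple and complete description. Each of them is a scale mixture of the uniform distribution on the sphere \citep{Schoenberg1938}. In dimension $d$, any $k$ of its coordinates are within total variation distance of order $k/d$ from a scale mixture of independent Gaussian variables \citep{DF1987}. One therefore knows exactly how much is gained by replacing a Gaussian model with a spherical one.

Much less is known when the Euclidean norm is replaced by $\norm{\vec t}_\alpha=(\sum_j\abs{t_j}^\alpha)^{1/\alpha}$. A random vector $\vec X$ in $\R^d$ is \emph{$\alpha$-symmetric} if its characteristic function depends only on $\norm{\vec t}_\alpha$ or, equivalently, if
\begin{equation}\label{eq: projection}
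\inner{\vec X,\vec u}\eqdis\norm{\vec u}_\alpha X_1\quad\text{for all }\vec u\in\R^d.
\end{equation}
The basic example for $\alpha\in(0,2)$ is the vector $\vec Z$ of independent stable variables with $\E e^{itZ_j}=e^{-\abs t^\alpha}$. Property~\eqref{eq: projection} makes the halfspace depth explicit \citep{MT1994,ChenTyler2004}. Recently, \citet{BN2025} used it to carry the error bounds of \citet{CGR2018} for depth medians from elliptical to $\alpha$-symmetric models, with a modified depth in the case of scatter. Their bounds are uniform over all $\alpha$-symmetric distributions whose marginal satisfies a growth condition. This leads to the question of which distributions the model actually contains.

The question goes back to \citet{Eaton1981} and \citet{CKS1983}. For infinite sequences, \citet{BDK1966} showed that only the scale mixtures of $\vec Z$ occur. In finite dimension, \citet{CKS1983} solved the case $\alpha=1$, where the model again consists of the scale mixtures of a single distribution. For the other $\alpha\in(0,2)$, partial descriptions were given by \citet{Richards1986} and \citet{Gneiting1998}; see \citet{Misiewicz1996} and \citet{Koldobsky2009} for overviews. We are not aware of a quantitative form of the theorem of \citet{BDK1966} for these $\alpha$. Two standard tools are of limited use here. The law of large numbers for $\sum_j\abs{Z_j}^\alpha$ has relative error of order $1/\log d$. The method of \citet{DF1987,DF1988} conditions on a one-dimensional sufficient statistic, which the stable scale family lacks.

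In this paper, we describe the model up to an error that vanishes as $d\to\infty$, for every fixed $\alpha\in(0,2)$. Let $f$ be the density of $Z_1$. Write $I$ for the Fisher information for the logarithm of the scale of $Z_1$, and $\kappa$ for the supremum, over all finite samples, of the observed information per observation at the maximum likelihood estimate. We will see that $I<\kappa<\infty$. Let $\Pi_d$ be the distribution with density proportional to
\begin{equation}\label{eq: Pi}
\exp\Bigg\{-\frac{1}{2(\kappa-I)d}\bigg(\sum_{j=1}^d\Big(1+\frac{x_jf'(x_j)}{f(x_j)}\Big)\bigg)^2\Bigg\}\prod_{j=1}^df(x_j).
\end{equation}
We prove the following statements for $\alpha$-symmetric distributions with no atom at the origin. All distances are in total variation.
\begin{enumerate}
\item Each of them is within $o(1)$ of a scale mixture of $\Pi_d$, and conversely, uniformly as $d\to\infty$ (Theorem~\ref{th: representation}). This concerns the joint law of all $d$ coordinates.
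\item The largest possible distance of $k$ coordinates from the scale mixtures of $(Z_1,\dots,Z_k)$ is of exact order $k/d$, for all $1\le k\le d$ (Theorem~\ref{th: de Finetti}).
\item If $k/d\to\lambda\in[0,1]$, that distance converges to the distance between the centered Gaussian laws with variances $1$ and $1-\lambda I/\kappa$ (Theorem~\ref{th: limit}).
\end{enumerate}
For the Gaussian law, $\kappa=I$, and~\eqref{eq: Pi} formally degenerates to the uniform distribution on a sphere. Statement (i) is thus an asymptotic counterpart of Schoenberg's theorem. We do not obtain an exact description in a fixed dimension.

Section~\ref{sec: prelim} turns $\alpha$-symmetry into a positivity constraint on one function of a real variable. Section~\ref{sec: smooth} contains the main step: apart from an exponentially small mass, an $\alpha$-symmetric distribution is smooth in the radial direction. The de~Finetti theorem is proved in Section~\ref{sec: deFinetti}, and statements (i) and (iii) in Section~\ref{sec: representation}. Section~\ref{sec: depth} returns to halfspace depth.

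\smallskip\noindent\textbf{Notations.} The index $\alpha\in(0,2)$ is fixed. Positive constants $c,C$ may change from line to line. They depend on $\alpha$ and on auxiliary parameters fixed beforehand, but never on $d$, $k$, or the $\alpha$-symmetric distribution. The threshold in the phrase ``for large $d$'' is uniform in the same sense. The Fourier transform of a finite complex measure $\sigma$ is $\widehat\sigma(\vec\tau)=\int e^{i\inner{\vec\tau,\vec y}}\sigma(d\vec y)$, and its variation norm is $\norm\sigma$. Integrable functions are identified with measures, and $\TV(P,Q)=\norm{P-Q}/2$. A scale mixture of $\vec X$ is the law of $R\vec X$ with $R>0$ independent of $\vec X$. We write $\vec 1=(1,\dots,1)$, and $\phi_v$ for the centered Gaussian density with variance $v$.

\section{Preliminaries on $\alpha$-symmetric distributions and stable laws}\label{sec: prelim}

Let $\Sd$ be the set of all $\alpha$-symmetric distributions $P$ in $\R^d$ such that
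\begin{enumerate}[label=($\mathsf{A}_1$)]
\item\label{A1} $P(\{\vec 0\})=0$ and $d\ge2$.
\end{enumerate}
By~\eqref{eq: projection}, all hyperplanes through the origin have the same mass. Averaging over a uniformly distributed hyperplane shows that under~\ref{A1} this mass is zero.

All distributions to be compared are invariant under sign changes of the coordinates and give no mass to the coordinate hyperplanes. Such a distribution of $\vec X$ is determined by its \emph{logarithmic image}, the law of $\vec Y=(\log\abs{X_1},\dots,\log\abs{X_d})$. This correspondence preserves total variation distances and marginals. The image of $P\in\Sd$ is always denoted by $p$.

Scale mixing becomes convolution along the diagonal. For finite complex measures $\mu$ on $\R$ and $\sigma$ on $\R^k$, and for $\varphi=\widehat\mu$, put
\[
\varphi(D)\sigma=\mu*\sigma=\int\sigma(\cdot-s\vec1)\,\mu(ds),\qquad\norm\varphi_A=\norm\mu.
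\]
The \emph{multiplier} $\varphi(D)$ multiplies $\widehat\sigma(\vec\tau)$ by $\varphi(\tau_1+\dots+\tau_k)$, commutes with taking marginals, and has operator norm at most $\norm\varphi_A$. The norm $\norm\cdot_A$ is submultiplicative and invariant under translations and dilations. The Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{eq: Sobolev}
\norm\varphi_A\le C\left(\norm\varphi_{L^2}+\norm{\varphi'}_{L^2}\right).
\end{equation}
A set or function is called \emph{invariant} if it is unchanged by all shifts $\vec y\mapsto\vec y+s\vec1$. We fix two smooth even functions with values in $[0,1]$. The function $\chi$ is supported in $[-1,1]$ and satisfies $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. The function $\psi$ is supported in $[-2,2]$ and equals $1$ on $[-1,1]$.

\subsection{The stable law on the logarithmic scale}

The variables $\xi_j=\log\abs{Z_j}$ have the positive density $h(s)=2e^sf(e^s)$. Put
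\[
\ell=\log h,\qquad I=\int(\ell')^2h=-\int\ell''h,\qquad b_0=\frac{\pi}{2\alpha}.
\]
We use the classical moment formula \citep[Section~2.6]{Zolotarev1986}
\begin{equation}\label{eq: moments}
\E\abs{Z_1}^z=\frac{\Gamma(1-z/\alpha)}{\Gamma(1-z)\cos(\pi z/2)},\qquad-1<\operatorname{Re}z<\alpha.
\end{equation}
Its value at $z=i\tau$ is $\widehat h(\tau)$. Hence $\widehat h$ has no real zeros, and Stirling's formula gives
\begin{equation}\label{eq: h lower}
|\widehat h(\tau)|\ge c\,e^{-b_0\abs\tau}\quad\text{for all }\tau\in\R.
\end{equation}

\begin{lemma}\label{lemma: h}
The density $h$ extends analytically to the strip $\abs{\operatorname{Im}z}<b_0$ and is bounded in each closed substrip. For $\abs b<b_0$, the function $h_b=h(\cdot+ib)$ is integrable, with Fourier transform $e^{b\tau}\widehat h(\tau)$. Put $H(b)=\norm{h_b}$.
\begin{enumerate}
\item We have $\abs{h_b(s)}/h(s)\to1$ as $s\to\pm\infty$. The functions $\ell(s)-\min\{s,-\alpha s\}$, $\ell'$, $\ell''$ and $\ell'''$ are bounded, with $\ell'(-\infty)=1$, $\ell'(\infty)=-\alpha$ and $\ell''(\pm\infty)=0$.
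\item The function $H$ is even, $H(b)>1$ for $b\ne0$, and $H(b)=1+Ib^2/2+O(\abs b^3)$ as $b\to0$.
\item There is $\delta_0\in(0,1/2)$ such that the following holds for $0<\delta\le\delta_0$. If $\alpha=1$, then $H(b_0-\delta)\asymp\log(1/\delta)$. If $\alpha\ne1$, then $H(b_0-\delta)\asymp\delta^{-1/2}$ and $\norm{h_{b_0-\delta}-G_\delta}\le C$, where
\[
G_\delta(s)=c_\delta\,e^{s/(2a)}\exp\big(-\omega_\delta e^{s/a}\big),\qquad a=1-1/\alpha,
\]
for some complex numbers $c_\delta$ and $\omega_\delta$ with $\operatorname{Re}\omega_\delta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The right-hand side of~\eqref{eq: moments} is meromorphic. In each vertical strip it decays as $e^{-b_0\abs{\operatorname{Im}z}}$ times a power of $\abs{\operatorname{Im}z}$, so Fourier inversion gives the analytic extension. Moving the line of integration past the simple poles $z=-1$ and $z=\alpha$ gives $h(s+ib)\sim c_-e^{s+ib}$ as $s\to-\infty$ and $h(s+ib)\sim c_+e^{-\alpha(s+ib)}$ as $s\to\infty$. Here $c_\pm>0$, and the convergence is locally uniform in $b$. Together with Cauchy's estimates, this proves the opening assertions and (i).

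For (ii), note that $h_{-b}=\overline{h_b}$ and $\int h_b=1$. If $H(b)=1$, then $h_b\ge0$, so $|\widehat{h_b}|$ is even and $b=0$. By~\eqref{eq: Sobolev}, $\norm{h_b-h-ibh'+b^2h''/2}=O(\abs b^3)$. Since $h'/h$ and $h''/h$ are bounded,
\[
\abs{h+ibh'-b^2h''/2}=h-b^2h''/2+b^2(\ell')^2h/2+O(\abs b^3)\,h.
\]
Integration gives the expansion of $H$.

If $\alpha=1$, then $\abs{h_{b_0-\delta}(s)}=\pi^{-1}(\sinh^2s+\sin^2\delta)^{-1/2}$, and (iii) follows. Let $\alpha\ne1$. By Stirling's formula, each of the functions $e^{b_0\tau}\widehat h(\tau)$ and $e^{\pi\abs a\tau/2}\Gamma(1/2+ia\tau)$ has the form
\[
A\exp\{i(a\tau\log\tau+B\tau)\}\,(1+r(\tau))\quad\text{as }\tau\to\infty,
\]
with $A>0$, $B\in\R$ and $r,r'=O(1/\tau)$. Thus, for suitable $c_0>0$ and $s_0\in\R$, the difference
\[
U(\tau)=e^{b_0\tau}\widehat h(\tau)-c_0e^{is_0\tau+\pi\abs a\tau/2}\,\Gamma(1/2+ia\tau)
\]
and its derivative are $O(\tau^{-1}\log\tau)$ as $\tau\to\infty$. Both decay exponentially as $\tau\to-\infty$. By~\eqref{eq: Sobolev}, $\norm{e^{-\delta\tau}U(\tau)}_A\le C$ for all small $\delta>0$. Now $\Gamma(1/2+ia\tau)$ is the Fourier transform of $G(s)=\abs a^{-1}e^{s/(2a)}\exp(-e^{s/a})$. We may therefore take $G_\delta(s)=c_0G(s-s_0+i(\pi\abs a/2-\delta))$. Then $\abs{c_\delta}$ is constant and $\operatorname{Re}\omega_\delta=e^{-s_0/a}\sin(\delta/\abs a)$, so $\norm{G_\delta}\asymp\delta^{-1/2}$.
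\end{proof}

\subsection{Conditioning on the configuration}

For $L\in\N$ and $\vec y\in\R^L$, let $q_{\vec y}$ be the probability density on $\R$ proportional to $s\mapsto\prod_{j=1}^Lh(y_j+s)$. If $y_1=0$, it is the conditional density of $\xi_1$ given $\xi_j-\xi_1=y_j$ for $j\le L$, as in \citet{Fisher1934}. Adding a multiple of $\vec1$ to $\vec y$ only translates $q_{\vec y}$.

\begin{lemma}\label{lemma: factorization}
Let $P\in\Sd$ and $\vec Y\sim p$, and put $M(\tau)=\E e^{i\tau Y_1}/\widehat h(\tau)$.
\begin{enumerate}
\item We have $\widehat p(\vec\tau)=M(\tau_1+\dots+\tau_d)\prod_{j=1}^d\widehat h(\tau_j)$.
\item The measures $p$ and $h^{\otimes d}$ agree on invariant Borel sets.
\item If $\vec y_l\in\R^{L_l}$ and $L_1+\dots+L_n\le d$, then $M(\tau_1+\dots+\tau_n)\prod_{l=1}^n\widehat q_{\vec y_l}(\tau_l)$ is a characteristic function on $\R^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
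Take $X_0\eqdis X_1$ and $Z_0\eqdis Z_1$, with $\vec X,\vec Z,X_0,Z_0$ independent. By~\eqref{eq: projection} and the Cram\'er--Wold theorem, $Z_0\vec X\eqdis X_0\vec Z$. This exchange of factors is a standard device; see \citet{Misiewicz1996}. On the logarithmic scale it reads $\vec Y+\xi_0\vec1\eqdis\vec\xi+Y_0\vec1$. Hence, for every bounded invariant function $W$,
\[
\E\big[W(\vec Y)e^{i\inner{\vec\tau,\vec Y}}\big]=M(\tau_1+\dots+\tau_d)\,\E\big[W(\vec\xi)e^{i\inner{\vec\tau,\vec\xi}}\big].
\]
The choices $W=1$ and $\vec\tau=\vec0$ give (i) and (ii).

For (iii), we may assume that each $\vec y_l$ has first coordinate zero. Take disjoint blocks of coordinates of sizes $L_1,\dots,L_n$, and let $\vec\tau$ be supported on the first coordinates of the blocks. Let $W$ be the normalized indicator of the event that, in each block $l$, the differences from the first coordinate are within $\varepsilon$ of $\vec y_l$. The left-hand side above is then a characteristic function. Let $\varepsilon\to0$ and apply L\'evy's continuity theorem.
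\end{proof}

For a scale mixture $R\vec Z$, the function $M$ is the characteristic function of $\log R$. In general $\abs M$ can exceed one, and part (iii) limits its growth. The strongest restrictions come from the most concentrated densities $q_{\vec y}$. As emphasized by \citet{EfronHinkley1978}, their spread is measured by the observed information. Accordingly, define
\[
\kappa=\sup\bigg\{-\frac1L\sum_{j=1}^L\ell''(y_j)\colon L\in\N,\ \vec y\in\R^L,\ q_{\vec y}(0)=\max_sq_{\vec y}(s)\bigg\},\qquad\rho=\frac I\kappa.
\]

\begin{example}\label{ex: Cauchy}
For $\alpha=1$ we have $h(s)=1/(\pi\cosh s)$ and $-\ell''(s)=1/\cosh^2s$. Thus $\kappa=1$ and $I=\rho=1/2$.
\end{example}

For a probability measure $Q$ on $[-\infty,\infty]$, put
\[
\Lambda_Q(s)=\int\big(\ell(y+s)-\ell(y)\big)\,Q(dy),
\]
where the integrand equals $s$ at $y=-\infty$ and $-\alpha s$ at $y=\infty$. By Lemma~\ref{lemma: h}(i), weak convergence of $Q$ implies locally uniform convergence of $\Lambda_Q$, $\Lambda_Q'$ and $\Lambda_Q''$.

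\begin{lemma}\label{lemma: kappa}
The following statements hold.
\begin{enumerate}
\item If $\Lambda_Q\le0$ on $\R$, then $-\Lambda_Q''(0)\le\kappa$.
\item There are $L\in\N$ and $\vec y\in\R^L$ for which $L\Var(q_{\vec y})$ is arbitrarily close to $1/\kappa$.
\item We have $I<\kappa<\infty$, so that $\rho\in(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $-\Lambda_h$ is a Kullback--Leibler divergence, so it is positive for $s\neq0$. It has second derivative $I$ at zero and grows linearly at $\pm\infty$. Hence
\begin{equation}\label{eq: KL}
\Lambda_h(s)\le-c\min\{s^2,\abs s\}.
\end{equation}
Let $\Lambda_Q\le0$ and put $Q'=(1-\varepsilon)Q+\varepsilon h$. Then $\Lambda_{Q'}$ also satisfies~\eqref{eq: KL}, with another constant. Choose $\vec y_L\in\R^L$ whose empirical measures $Q_L$ converge weakly to $Q'$.

By Lemma~\ref{lemma: h}(i), each $\Lambda_{Q_L}$ is within a constant $C_0>0$ of a concave function that vanishes at zero. Fix $S$ such that $\Lambda_{Q_L}(\pm S)\le-3C_0$ for large $L$. Concavity then gives $\Lambda_{Q_L}(s)\le-C_0\abs s/S$ for $\abs s\ge S$. Together with the convergence on $[-S,S]$, this shows that the maximizer $s_L$ of $\Lambda_{Q_L}$ tends to zero and that, for large $L$,
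\[
\Lambda_{Q_L}(s_L+s)-\Lambda_{Q_L}(s_L)\le-c\min\{s^2,\abs s\}\quad\text{for all }s.
\]
In particular, $-\Lambda_{Q'}''(0)=-\lim\Lambda_{Q_L}''(s_L)\le\kappa$, and $\varepsilon\to0$ gives (i). The density $q_{\vec y_L}$ is proportional to $\exp(L\Lambda_{Q_L})$. Rescaling by $\sqrt L$ around $s_L$ and using dominated convergence, we get $L\Var(q_{\vec y_L})\to-1/\Lambda_{Q'}''(0)$. For (ii), take $\varepsilon$ small and let $Q$ be the empirical measure of a sample that nearly attains $\kappa$.

The constant $\kappa$ is finite because $\ell''$ is bounded. The limits $\ell'(\pm\infty)$ have opposite signs and $\ell''(\pm\infty)=0$. So there is a nonzero measure $0\le\sigma\le h$, carried by the set where $\abs{\ell''}\le I/2$, with $\int\ell'\,d\sigma=0$. It satisfies $\abs{\int(\ell(y+s)-\ell(y))\sigma(dy)}\le C\norm\sigma\min\{s^2,\abs s\}$. After $\sigma$ is multiplied by a small constant, \eqref{eq: KL} gives $\Lambda_Q\le0$ for $Q=(h-\sigma)/(1-\norm\sigma)$. By (i), $\kappa\ge I(1-\norm\sigma/2)/(1-\norm\sigma)>I$.
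\end{proof}

\section{Radial smoothness of $\alpha$-symmetric distributions}\label{sec: smooth}

By Lemma~\ref{lemma: factorization}(i), $p$ is formally equal to $M(D)h^{\otimes d}$. In this section we show that frequencies of order $d$ and higher contribute almost nothing to $p$. Section~\ref{sec: growth} proves that the growth of $M$ is nearly cancelled by the decay coming from $h^{\otimes d}$. Section~\ref{sec: high} obtains a strict gain by discarding an exponentially small part of $p$.

\subsection{Growth of the function $M$}\label{sec: growth}

We measure the size of $M$ near $\tau$ by $\mm(\tau)=\|M(\tau+\cdot)\,\widehat h\|_A$.

\begin{lemma}\label{lemma: growth}
The following bounds hold uniformly in $P\in\Sd$.
\begin{enumerate}
\item For each $t>0$ there is $b\in(0,b_0)$ with the following property. For every $\varepsilon>0$ there is a neighborhood $V$ of $t$ such that, for large $d$,
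\[
e^{-b\tau}H(b)^d\,\mm(\tau)\le e^{\varepsilon d}\quad\text{whenever }\tau/d\in V.
\]
\item For every $\varepsilon>0$ there is $T\ge1$ such that, for large $d$,
\[
\mm(\tau)\le e^{b_0\tau}(\tau/d)^{-(1/2-\varepsilon)d}\quad\text{whenever }\tau\ge Td.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The proof is divided into three parts.

\proofpart{1}{Auxiliary inequalities}
Define the even continuous function
\[
N_L(\tau)=\E\abs{\widehat q_{(\xi_1,\dots,\xi_L)}(\tau)}=\int_{\R^{L-1}}\bigg|\int e^{i\tau s}h(s)\prod_{j=2}^Lh(s+w_j)\,ds\bigg|\,d\vec w\le1.
\]
Let $d>L$ and $n=\lfloor(d-1)/L\rfloor$. Apply Lemma~\ref{lemma: factorization}(iii) with $n$ copies of $\vec y\in\R^L$ and one block of size one. It shows that $u\mapsto M(\tau+u)\,\widehat q_{\vec y}(\tau/n)^n\,\widehat h(u)$ is the Fourier transform of a complex measure of norm at most one. Thus
\begin{equation}\label{eq: m bound}
\mm(\tau)\le\inf_{\vec y\in\R^L}\abs{\widehat q_{\vec y}(\tau/n)}^{-n}\le N_L(\tau/n)^{-n}.
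\end{equation}
The number $N_L(\tau)$ is the maximum of $\abs{\E F(\xi_1,\dots,\xi_L)}$ over all $F$ with $\abs F\le1$ and $F(\vec y+s\vec1)=e^{i\tau s}F(\vec y)$. Products of such functions give
\begin{equation}\label{eq: supermult}
N_{L+L'}(\tau+\tau')\ge N_L(\tau)N_{L'}(\tau').
\end{equation}
Replacing every $h$ by $h_b$ multiplies the inner integral in the definition of $N_L$ by $e^{b\tau}$. For $\abs b<b_0$, this yields
\begin{equation}\label{eq: N and H}
e^{b\tau}N_L(\tau)\le H(b)^L,\qquad\int e^{b\tau}N_L(\tau)\,d\tau\ge2\pi\norm h_\infty H(b)^{L-1}.
\end{equation}
To get the second inequality, bound $|h_b(s)\prod_jh_b(s+w_j)|$ by Fourier inversion and integrate over $\vec w$. Then use $\norm{h_b}_\infty\ge\norm h_\infty$, which follows from the three lines theorem.

\proofpart{2}{Frequencies of order $d$}
Put $\Theta(t)=\sup_LL^{-1}\log N_L(Lt)$. This function is even and satisfies $\log|\widehat h|\le\Theta\le0$. It is midpoint concave by~\eqref{eq: supermult}, and hence concave. Let $\Theta^*(b)=\sup_t(\Theta(t)+bt)\ge0$. We claim that
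\[
\Theta^*(b)=\log H(b)\quad\text{for }0\le b<b_0.
\]
The first inequality in~\eqref{eq: N and H} gives $\Theta^*(b)\le\log H(b)$. For a fixed $b'\in(b,b_0)$, we also have
\[
e^{b\tau}N_L(\tau)\le\min\big\{e^{L\Theta^*(b)},\,H(b')^Le^{-(b'-b)\abs\tau}\big\}.
\]
The integral of the right-hand side is at most $CLe^{L\Theta^*(b)}$, with $C$ independent of $L$. The claim follows from the second inequality in~\eqref{eq: N and H} as $L\to\infty$.

Since $H(b)\to\infty$ as $b\uparrow b_0$, we have $\Theta^*=\infty$ on $[b_0,\infty)$. Given $t>0$, let $-b\le0$ be a supergradient of $\Theta$ at $t$. Then $\Theta^*(b)=\Theta(t)+bt$ is finite, so $b<b_0$ and $\Theta(t)=\log H(b)-bt$. Moreover, $\Theta(t)\le\log H(b')-b't<0$ for small $b'>0$ by Lemma~\ref{lemma: h}(ii). Hence $b>0$.

Choose $L$ such that $L^{-1}\log N_L(Lt')>\Theta(t)-\varepsilon/2$ for all $t'$ near $t$. If $V$ is small and $d$ is large, this applies to $t'=\tau/(nL)$. As $nL\le d$, inequality~\eqref{eq: m bound} gives $\log\mm(\tau)\le d(\varepsilon/2+bt-\log H(b))$. Shrinking $V$ so that $b\tau\ge btd-\varepsilon d/2$ proves (i).

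\proofpart{3}{Higher frequencies}
If $\alpha=1$, take $\vec y=(0,0)$ in~\eqref{eq: m bound}. Then $\widehat q_{\vec y}(u)=(\pi u/2)/\sinh(\pi u/2)\ge ue^{-b_0u}$ for $u>0$, and $n\ge d/2-1$. This gives (ii).

Let $\alpha\ne1$, fix $L\ge4$, and write $\Psi_L(u)=e^{b_0u}N_L(u)$. For large $\tau$, put $\delta=(\log\tau)^2/\tau$. Use the second inequality in~\eqref{eq: N and H} with $b=b_0-\delta$, and split the integral at $0$ and $\tau$. By Lemma~\ref{lemma: h}(iii),
\[
c\,\delta^{-(L-1)/2}\le C+\tau\max_{[0,\tau]}\Psi_L+H(b_0-\delta/2)^L\int_\tau^\infty e^{-\delta u/2}\,du.
\]
The last term tends to zero as $\tau\to\infty$. By~\eqref{eq: h lower} and~\eqref{eq: supermult},
\[
\Psi_{L+1}(\tau)\ge c\max_{[0,\tau]}\Psi_L\ge\tau^{(L-4)/2}\quad\text{for large }\tau.
\]
Thus, for every $L\ge5$ there is $T\ge1$ with $\Psi_L(u)\ge u^{(L-5)/2}$ for $u\ge T$. For $\tau\ge Td$, inequality~\eqref{eq: m bound} now gives $\mm(\tau)\le e^{b_0\tau}(\tau/d)^{-n(L-5)/2}$. Taking first $L$ and then $d$ large proves (ii).
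\end{proof}

\subsection{Removing the high frequencies}\label{sec: high}

The next lemma constructs two operators that hardly change $p$ but substantially reduce the norm of $h_b^{\otimes d}$. Both constructions need $\alpha<2$.

\begin{lemma}\label{lemma: operators}
The following statements hold for large $d$ and all $P\in\Sd$.
\begin{enumerate}
\item For each $b\in(0,b_0)$ there are $c>0$ and invariant Borel sets $E_d\subset\R^d$ such that
\[
p(\R^d\setminus E_d)\le e^{-cd},\qquad\big\|\mathbb I_{E_d}h_b^{\otimes d}\big\|\le e^{-cd}H(b)^d.
\]
\item There are $\varepsilon_0>0$ and bounded real linear operators $\mathcal Q_d$ on the finite measures on $\R^d$, commuting with all multipliers, such that
\[
\norm{p-\mathcal Q_dp}\le e^{-cd},\qquad\big\|\mathcal Q_dh_{b_0-\delta}^{\otimes d}\big\|\le C^d\delta^{-(1/2-\varepsilon_0)d}\quad\text{for }0<\delta\le\delta_0.
\]
\end{enumerate}
\end{lemma}

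\begin{proof}
For (i), consider the probability density $g=\abs{h_b}/H(b)$. It is not a translate of $h$. Indeed, if $g=h(\cdot+s)$, comparison of the two tails by Lemma~\ref{lemma: h}(i) gives $H(b)e^s=1=H(b)e^{-\alpha s}$. This forces $H(b)=1$, contrary to Lemma~\ref{lemma: h}(ii).

It follows that $(y_1-y_3,y_2-y_3)$ has different laws under $g^{\otimes3}$ and $h^{\otimes3}$. Otherwise, as in \citet{Kotlarski1967}, the function $r=\widehat g/\widehat h$ would satisfy $r(\tau)r(\tau')r(-\tau-\tau')=1$. It would then be a continuous character, and $g$ a translate of $h$. So some invariant set $B\subset\R^3$ has $\gamma=h^{\otimes3}(B)-g^{\otimes3}(B)>0$. Take $\lfloor d/3\rfloor$ disjoint triples of coordinates. Let $E_d$ be the event that the proportion of triples lying in $B$ is at least $h^{\otimes3}(B)-\gamma/2$. Both bounds follow from Hoeffding's inequality and Lemma~\ref{lemma: factorization}(ii).

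For $\alpha=1$, statement (ii) holds with the identity operator and $\varepsilon_0=1/4$, by Lemma~\ref{lemma: h}(iii). Let $\alpha\ne1$. On $\R^2$, introduce the coordinates
\[
u=a\log\big(e^{y_1/a}+e^{y_2/a}\big),\qquad w=y_1-y_2.
\]
This change of variables preserves Lebesgue measure, and diagonal shifts act on $u$ alone. In these coordinates, $G_\delta\otimes G_\delta$ is a function of $u$ times the probability density
\[
g_0(w)=\frac1{2\pi\abs a\cosh(w/(2a))}.
\]
The characteristic function of $g_0$ is $1/\cosh(\pi a\tau)$. That of $\xi_1-\xi_2$ is $|\widehat h(\tau)|^2\asymp e^{-\pi\abs\tau/\alpha}$. They differ because $\abs a<1/\alpha$. Hence there is a Borel set $B\subset\R$ with
\[
\vartheta=\prob(\xi_1-\xi_2\in B)/g_0(B)<1.
\]
Define a positive operator $\mathcal R$ on measures on $\R^2$ as follows. It discards the mass with $w\notin B$, keeps $u$, draws a new $w$ from $g_0$, and divides the result by $g_0(B)$. Its kernel commutes with diagonal shifts, so $\mathcal R$ commutes with multipliers. It also fixes $G_\delta\otimes G_\delta$. By Lemma~\ref{lemma: h}(iii),
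\begin{equation}\label{eq: R}
\big\|\mathcal Rh_{b_0-\delta}^{\otimes2}\big\|\le C\delta^{-1},\qquad\big\|(1-\mathcal R)h_{b_0-\delta}^{\otimes2}\big\|\le C\delta^{-1/2}.
\end{equation}

Let $n=\lfloor d/2\rfloor$, and let $\mathcal R_l$ act as $\mathcal R$ on the $l$-th pair of coordinates. Positivity and Lemma~\ref{lemma: factorization}(ii) give $\|\prod_{l\in S}\mathcal R_l\,p\|=\vartheta^{\abs S}$ for every $S\subseteq\{1,\dots,n\}$. For a small $\varepsilon>0$, put
\[
\mathcal Q_d=\sum_{\abs S>\varepsilon n}\ \prod_{l\in S}(1-\mathcal R_l)\prod_{l\notin S}\mathcal R_l.
\]
The same sum over all $S$ is the identity. Therefore, if $\varepsilon$ is small enough,
\[
\norm{p-\mathcal Q_dp}\le\sum_{j\le\varepsilon n}\binom nj2^j\vartheta^{n-j}\le e^{-cd}.
\]
By~\eqref{eq: R}, each of the at most $2^n$ terms of $\mathcal Q_dh_{b_0-\delta}^{\otimes d}$ has norm at most $C^d\delta^{-d/2+\varepsilon n/2}$. This proves (ii) with $\varepsilon_0=\varepsilon/6$.
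\end{proof}

\begin{theorem}\label{th: smooth}
Let $\alpha\in(0,2)$. For every $\eta>0$ there are $c,C>0$ such that
\[
\norm{p-\psi\big(D/(\eta d)\big)p}\le Ce^{-cd}\quad\text{for all }d\ge2\text{ and }P\in\Sd.
\]
In particular, the singular part of any $P\in\Sd$ has mass at most $Ce^{-cd}$.
\end{theorem}

\begin{proof}
We may assume that $d$ is large. Write $\chi_j=\chi(\cdot-j)$. Let $\mathcal T$ be a bounded operator that commutes with multipliers, and let $b\in(0,b_0)$. Comparing Fourier transforms, we see that $\chi_j(D)p$ is the image of $h_b^{\otimes d}$ under the multiplier $\chi_j(\tau)M(\tau)e^{-b\tau}$. By~\eqref{eq: Sobolev}, the norm $\|\chi(u)e^{-bu}/\widehat h(u)\|_A$ is bounded uniformly in $b$. Hence
\begin{equation}\label{eq: window}
\norm{\chi_j(D)\mathcal Tp}\le Ce^{-bj}\,\mm(j)\,\big\|\mathcal Th_b^{\otimes d}\big\|.
\end{equation}
We treat $j>0$. Negative $j$ follow by complex conjugation.

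\proofpart{1}{Very high frequencies}
Let $j>Td$, with $T\ge\max\{\eta,1/\delta_0\}$ large. Use~\eqref{eq: window} with $\mathcal T=\mathcal Q_d$ and $b=b_0-d/j$. Lemma~\ref{lemma: growth}(ii) with $\varepsilon=\varepsilon_0/2$ and Lemma~\ref{lemma: operators}(ii) give
\[
\norm{\chi_j(D)\mathcal Q_dp}\le\big(C(j/d)^{-\varepsilon_0/2}\big)^d\le e^{-d}(d/j)^2,
\]
where the last step holds for $T$ and $d$ large enough. Put $\Phi_J=\sum_{\abs j\le J}\chi_j$, so that $\norm{\Phi_{Td}}_A\le Cd$. We have
\[
(1-\Phi_{Td})(D)p=(1-\Phi_{Td})(D)(p-\mathcal Q_dp)+\sum_{\abs j>Td}\chi_j(D)\mathcal Q_dp,
\]
because the series converges in norm and both sides have the same Fourier transform. The right-hand side has norm at most $Ce^{-cd}$.

\proofpart{2}{Intermediate frequencies}
Fix $t\in[\eta/2,T]$. Take $b$ from Lemma~\ref{lemma: growth}(i), and take $c$ and $E_d$ from Lemma~\ref{lemma: operators}(i). Use~\eqref{eq: window} with $\mathcal T$ the multiplication by $\mathbb I_{E_d}$, and Lemma~\ref{lemma: growth}(i) with $\varepsilon=c/2$. For $j/d$ in a neighborhood of $t$, we obtain
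\[
\norm{\chi_j(D)p}\le\norm\chi_A\,p(\R^d\setminus E_d)+\norm{\chi_j(D)\mathbb I_{E_d}p}\le Ce^{-cd/2}.
\]
Finitely many such neighborhoods cover $[\eta/2,T]$. Summing over the $O(d)$ indices with $\eta d/2<\abs j\le Td$ and using Part~1, we get $\|(1-\Phi_{\eta d/2})(D)p\|\le Ce^{-cd}$.

The function $1-\psi(\cdot/(\eta d))$ has bounded $A$-norm and vanishes on the support of $\Phi_{\eta d/2}$. This proves the stated inequality. Finally, $\psi(\cdot/(\eta d))M=(\psi(\cdot/(\eta d))/\widehat h)\cdot(M\widehat h)$ has finite $A$-norm. Thus $\psi(D/(\eta d))p$ is a convolution of $h^{\otimes d}$ with a finite measure, and it is absolutely continuous.
\end{proof}

\section{Finite de~Finetti theorem under $\alpha$-symmetry}\label{sec: deFinetti}

It remains to treat the low frequencies. Up to an exponentially small error, we write every $p$ as a mixture of shifts of one signed density. Signed representations are familiar in finite exchangeability; see \citet{KernsSzekely2006}. Here the mixing measure is positive, and the signs are carried by the kernel.

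\begin{lemma}\label{lemma: signed}
Let $\vec y\in\R^L$ satisfy $v=L\Var(q_{\vec y})<1/I$. For large $d$, there are smooth compactly supported functions $\varphi_d$ with the following properties.
\begin{enumerate}
\item For each $P\in\Sd$ there is a probability measure $\nu$ on $\R$ with $\|p-\nu*\varphi_d(D)h^{\otimes d}\|\le Ce^{-cd}$.
\item As $d\to\infty$, $\varphi_d(\sqrt d\,x)\to e^{vx^2/2}$ locally uniformly, together with the first derivatives.
\item For all $1\le k\le d$ and $j\in\mathbb Z$,
\[
\Big\|\chi\big(D/\sqrt k-j\big)(\varphi_d-1)(D)h^{\otimes k}\Big\|\le C\,\frac kd\,e^{-c\abs j}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Translate $\vec y$ so that $q=q_{\vec y}$ has mean zero, and put $n=\lfloor d/L\rfloor$. Choose $v_1>v$ and $I_1>I$ with $\theta=v_1I_1<1$. By Lemma~\ref{lemma: h}(ii), there is $b_1\in(0,b_0)$ with $H(b)\le e^{I_1b^2/2}$ for $\abs b\le b_1$. If $\eta$ is small and $d$ is large, then $\Xi(\tau)=-n\log\widehat q(\tau/n)$ is well defined for $\abs\tau\le2\eta d$, and there
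\[
\abs{\Xi(\tau)}\le v_1\tau^2/(2d),\qquad\abs{\Xi'(\tau)}\le C\abs\tau/d.
\]
We also require $2\eta v_1\le\theta b_1$. Define $\varphi_d(\tau)=\psi(\tau/(\eta d))\,e^{\Xi(\tau)}$. Property (ii) follows from Taylor's formula.

By Lemma~\ref{lemma: factorization}(iii), $M(\tau)\widehat q(\tau/n)^n$ is the characteristic function of a probability measure $\nu$. Comparing Fourier transforms gives $\psi(D/(\eta d))p=\nu*\varphi_d(D)h^{\otimes d}$. Property (i) is now Theorem~\ref{th: smooth}.

For (iii), put $g(x)=\varphi_d(\sqrt k\,x)-1$. Considering $\sqrt k\abs x\le\eta d$ and $\sqrt k\abs x>\eta d$ separately, the bounds on $\Xi$ give
\[
\abs{g(x)}+\abs{g'(x)}\le C\,\frac kd\,(1+x^2)\exp\Big(\frac{\theta\abs x}2\min\big\{\abs x/I_1,\,b_1\sqrt k\big\}\Big).
\]
Let $u_j=\min\{\abs j/I_1,b_1\sqrt k\}$ and $b=\operatorname{sign}(j)\,u_j/\sqrt k$. The norm in (iii) is at most
\[
\big\|\chi(x-j)g(x)e^{-b\sqrt k\,x}\big\|_A\,H(b)^k,\qquad\text{and}\qquad H(b)^k\le e^{I_1u_j^2/2}\le e^{u_j\abs j/2}.
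\]
By~\eqref{eq: Sobolev}, this is at most $Ck/d$ for $j=0$. For $j\ne0$ it is at most
\[
C\,\frac kd\,\abs j^3\exp\bigg\{-u_j\abs j\bigg(\frac12-\frac1{\abs j}-\frac\theta2\Big(1+\frac1{\abs j}\Big)^2\bigg)\bigg\}.
\]
The expression in the large parentheses tends to $(1-\theta)/2>0$ as $\abs j\to\infty$, and $c\le u_j\le\abs j/I_1$. This proves (iii).
\end{proof}

Define the worst-case distance from the stable scale mixtures by
\[
\Delta(k,d)=\sup_{P\in\Sd}\ \inf_R\ \TV\big((X_1,\dots,X_k),\,R\,(Z_1,\dots,Z_k)\big),
\]
where $\vec X\sim P$ and the infimum is over all $R>0$ independent of $\vec Z$.

\begin{theorem}\label{th: de Finetti}
For every $\alpha\in(0,2)$ there are $c_\alpha,C_\alpha>0$ such that
\[
c_\alpha\,\frac kd\le\Delta(k,d)\le C_\alpha\,\frac kd\quad\text{for all }d\ge2\text{ and }1\le k\le d.
\]
For each $P\in\Sd$, one variable $R$ achieves the upper bound for all $k$ simultaneously.
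\end{theorem}

\begin{proof}
We prove the two bounds separately.

\proofpart{1}{The upper bound}
We may assume that $d$ is large. By Lemma~\ref{lemma: kappa}, there is $\vec y$ to which Lemma~\ref{lemma: signed} applies. Summing part (iii) of that lemma over $j$ gives $\|\varphi_d(D)h^{\otimes k}-h^{\otimes k}\|\le Ck/d$. Let $p_k$ be the marginal of $p$ on the first $k$ coordinates. By part (i),
\[
\big\|p_k-\nu*h^{\otimes k}\big\|\le Ck/d+Ce^{-cd}.
\]
Take $\log R\sim\nu$.

\proofpart{2}{The lower bound}
Define real weights $m_{-2},\dots,m_2$ by
\[
\sum_{l=-2}^2m_le^{lx}=\tfrac12+\tfrac12(2-\cosh x)^2.
\]
They are symmetric and sum to one, and the displayed function is at least $ce^{2\abs x}$. Let $\delta=c_0/\sqrt d$ with $c_0\le1$, and put $p(\vec y)=\sum_lm_l\prod_jh(y_j+l\delta)$. Since $\ell''$ is bounded,
\[
p(\vec y)=h^{\otimes d}(\vec y)\sum_{l=-2}^2m_le^{lx}\big(1+O(c_0^2)\big),\qquad x=\delta\sum_{j=1}^d\ell'(y_j),
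\]
uniformly in $\vec y$ and $d$. For small $c_0$, therefore, $p$ is a probability density. It is the logarithmic image of a linear combination of laws of multiples of $\vec Z$, so it corresponds to some $P\in\Sd$. Its function $M$ satisfies
\[
M(\sqrt k)=\tfrac12+\tfrac12\big(2-\cos(\delta\sqrt k)\big)^2\ge1+\delta^2k/4.
\]
Evaluating Fourier transforms at $k^{-1/2}\vec1$ gives, for every probability measure $\nu$,
\[
\big\|p_k-\nu*h^{\otimes k}\big\|\ge\big(M(\sqrt k)-1\big)\,\big|\widehat h(k^{-1/2})\big|^k\ge c\,k/d.\qedhere
\]
\end{proof}

\section{Asymptotic representation of $\alpha$-symmetric distributions}\label{sec: representation}

We now identify the kernel in Lemma~\ref{lemma: signed} as $d\to\infty$, and show that the constant $\kappa$ is sharp.

\subsection{Representation by scale mixtures}

Put $S_k(\vec y)=-(kI)^{-1/2}\sum_{j=1}^k\ell'(y_j)$. The logarithmic image $\pi_d$ of $\Pi_d$ has density proportional to
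\begin{equation}\label{eq: pi log}
\exp\Big(-\frac{\rho}{2(1-\rho)}S_d^2\Big)\,h^{\otimes d}.
\end{equation}
Consider a sequence of finite complex measures $\sigma_k$ on $\R^k$, with $k\to\infty$. We say that it has \emph{profile} $g\in L^1(\R)$ if, for every $\varepsilon>0$, there is a bounded continuous function $w$ such that
\[
\norm{g-w\phi_1}<\varepsilon\quad\text{and}\quad\limsup_k\big\|\sigma_k-w(S_k)h^{\otimes k}\big\|<\varepsilon.
\]
Profiles are linear in the sequence, and the central limit theorem gives $\norm{\sigma_k}\to\norm g$. They also pass to limits: if $\sigma_k^{(m)}$ has profile $g_m$, if $g_m\to g$ in $L^1$, and if $\limsup_k\|\sigma_k-\sigma_k^{(m)}\|\to0$, then $\sigma_k$ has profile $g$. By~\eqref{eq: pi log}, the sequence $\pi_d$ has profile $\phi_{1-\rho}$. The next lemma is a form of local asymptotic normality \citep[Chapter~7]{vanderVaart1998}.

\begin{lemma}\label{lemma: profile}
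For a finite complex measure $\mu$ on $\R$, the sequence $\widehat\mu(D/\sqrt k)h^{\otimes k}$ has the profile with Fourier transform $\widehat\mu(\sqrt I\,x)e^{-x^2/2}$.
\end{lemma}

\begin{proof}
First let $\mu$ be the unit mass at $s$. By Taylor's formula, the likelihood ratio of $h^{\otimes k}(\cdot-s\vec1/\sqrt k)$ to $h^{\otimes k}$ is $L_k=\exp(s\sqrt I\,S_k-Is^2/2+o_\prob(1))$. Put $w(z)=\min\{K,\exp(s\sqrt I\,z-Is^2/2)\}$. Then $\E(w(S_k)-L_k)_+\to0$ and $\E L_k=1$, so $\E\abs{L_k-w(S_k)}\to1-\int w\phi_1$. Letting $K\to\infty$ shows that the profile is $\phi_1(\cdot-s\sqrt I)$.

Both the shifted density and this profile are Lipschitz in $s$ with constant $\sqrt I$, as maps into $L^1$. The general case follows by discretizing $\mu$.
\end{proof}

\begin{theorem}\label{th: representation}
Let $\alpha\in(0,2)$, and let $\mathcal M_d$ be the set of all scale mixtures of the distribution $\Pi_d$ from~\eqref{eq: Pi}. Then, as $d\to\infty$,
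\[
\sup_{P\in\Sd}\ \inf_{Q\in\mathcal M_d}\TV(P,Q)\to0\qquad\text{and}\qquad\sup_{Q\in\mathcal M_d}\ \inf_{P\in\Sd}\TV(P,Q)\to0.
\]
\end{theorem}

\begin{proof}
The two limits are proved in turn.

\proofpart{1}{Approximation of an $\alpha$-symmetric distribution}
Take $v$ and $\varphi_d$ as in Lemma~\ref{lemma: signed}. Split $(\varphi_d-1)(D)h^{\otimes d}$ into the terms in part (iii) of that lemma, with $k=d$. By part (ii) and~\eqref{eq: Sobolev}, the rescaled multiplier of the $j$-th term converges in $\norm\cdot_A$ to $\chi(x-j)(e^{vx^2/2}-1)$. By Lemma~\ref{lemma: profile}, this term has the profile with Fourier transform
\[
\chi(\sqrt I\,x-j)\big(e^{vIx^2/2}-1\big)e^{-x^2/2}.
\]
The terms, and hence their profiles, have norms at most $Ce^{-c\abs j}$. Summing over $j$, we find that $\varphi_d(D)h^{\otimes d}$ has profile $\phi_{1-vI}$. Therefore
\[
\limsup_{d\to\infty}\ \sup_{P\in\Sd}\ \inf_\nu\norm{p-\nu*\pi_d}\le\norm{\phi_{1-vI}-\phi_{1-\rho}},
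\]
where $\nu$ ranges over probability measures. By Lemma~\ref{lemma: kappa}, we can let $v\to1/\kappa$.

\proofpart{2}{Approximation of $\Pi_d$}
The class $\Sd$ is closed under scale mixing, so it suffices to approximate $\Pi_d$ itself. Let $\zeta$ be an even probability density with $\widehat\zeta$ smooth and compactly supported. For $\varepsilon>0$, define the even real Schwartz function $\mu_0$ and the signed density $\mu$ by
\[
\widehat\mu_0(x)=e^{x^2/(2\kappa)}\,\widehat\zeta(\varepsilon x),\qquad\mu(s)=\frac1{1+\varepsilon}\Big(\mu_0(s)+\frac{\varepsilon}{\pi(1+s^2)}\Big).
\]
Then $\int\mu=1$, and there is $K$ such that $\mu(s)\ge c/s^2$ for $\abs s\ge K$. Moreover,
\begin{equation}\label{eq: positivity}
\int e^{zs-\gamma s^2/2}\mu(s)\,ds\in(0,\infty]\quad\text{for all }z\in\R\text{ and }0\le\gamma\le\kappa.
\end{equation}
For $\gamma>0$, this holds because $\mu_0*\phi_{1/\gamma}$ is a probability density. For $\gamma=0$, the integral equals $1$ or $\infty$.

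We claim that $p_d^\varepsilon=\widehat\mu(D/\sqrt d)h^{\otimes d}$ is nonnegative for large $d$. Suppose instead that $p_d^\varepsilon(\vec y_d)<0$ along a subsequence. If $Q_d$ is the empirical measure of the coordinates of $\vec y_d$, this means that
\begin{equation}\label{eq: negative}
\int\exp\big\{d\,\Lambda_{Q_d}(s/\sqrt d)\big\}\,\mu(s)\,ds<0.
\end{equation}
Put $z_d=\sqrt d\,\Lambda_{Q_d}'(0)$. The exponent in~\eqref{eq: negative} is $z_ds+O(1)$ for $\abs s\le K+2$. The sequence $z_d$ is bounded, since otherwise the positive contribution of $K+1\le\abs s\le K+2$ would outweigh that of $[-K,K]$. Passing to a further subsequence, let $z_d\to z$, and let $Q_d\to Q$ weakly on $[-\infty,\infty]$.

The contribution of $[-K,K]$ to~\eqref{eq: negative} is now bounded. If $\Lambda_Q$ were positive somewhere, the rest of the integral would be at least $ce^{cd}/\sqrt d$. Hence $\Lambda_Q\le0$, and $\gamma=-\Lambda_Q''(0)$ lies in $[0,\kappa]$ by Lemma~\ref{lemma: kappa}(i). The exponent in~\eqref{eq: negative} converges to $zs-\gamma s^2/2$. Dominated convergence on $[-K,K]$ and Fatou's lemma on its complement then contradict~\eqref{eq: positivity}. This proves the claim.

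For large $d$, therefore, $p_d^\varepsilon$ is a probability density. It is the logarithmic image of a signed scale mixture of $\vec Z$, so it corresponds to an element of $\Sd$. By Lemma~\ref{lemma: profile}, its profile has Fourier transform $\widehat\mu(\sqrt I\,x)e^{-x^2/2}$, and this profile tends to $\phi_{1-\rho}$ in $L^1$ as $\varepsilon\to0$. We conclude that
\begin{equation}\label{eq: approx}
\lim_{\varepsilon\to0}\ \lim_{d\to\infty}\norm{p_d^\varepsilon-\pi_d}=0.\qedhere
\end{equation}
\end{proof}

\begin{note}
The density of $\Pi_d$ with respect to the law of $\vec Z$ is at most $(1-\rho)^{-1/2}+o(1)$. Thus, uniformly over $P\in\Sd$ and Borel sets $B\subseteq\R^d$,
\[
P(B)\le(1-\rho)^{-1/2}\sup_{r>0}\prob(r\vec Z\in B)+o(1).
\]
Events that are asymptotically negligible for independent stable coordinates, uniformly in the scale, are therefore negligible for the whole class $\Sd$. For $\alpha=2$ this fails, as the unit sphere shows.
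\end{note}

\begin{note}
We do not claim that $\Pi_d$ itself is $\alpha$-symmetric, and the proof gives no rate in Theorem~\ref{th: representation}. None of our estimates is claimed to be uniform in $\alpha$.
\end{note}

\subsection{Exact limit in the de~Finetti theorem}

For exponential families, \citet{DF1988} found that the de~Finetti error with $k/d\to\lambda$ is described by the distance between $\phi_1$ and $\phi_{1-\lambda}$. Under $\alpha$-symmetry, $\lambda$ is multiplied by the information ratio $\rho$.

\begin{theorem}\label{th: limit}
Let $\alpha\in(0,2)$. If $d\to\infty$, $1\le k\le d$ and $k/d\to\lambda\in[0,1]$, then
\[
\Delta(k,d)\to\TV\big(\phi_1,\phi_{1-\lambda\rho}\big)<1.
\]
\end{theorem}

\begin{proof}
The case $\lambda=0$ follows from Theorem~\ref{th: de Finetti}, so let $\lambda>0$. The marginal of $p_d^\varepsilon$ on $k$ coordinates is $\widehat\mu(D/\sqrt d)h^{\otimes k}$. By Lemma~\ref{lemma: profile} and the continuity of dilations in $L^1$, its profile has Fourier transform $\widehat\mu(\sqrt{\lambda I}\,x)e^{-x^2/2}$. By~\eqref{eq: approx}, the corresponding marginal $\pi_{d,k}$ of $\pi_d$ has profile $\phi_{1-\lambda\rho}$. Theorem~\ref{th: representation} gives
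\[
\Delta(k,d)\le\TV\big(\pi_{d,k},h^{\otimes k}\big)+o(1)=\TV(\phi_{1-\lambda\rho},\phi_1)+o(1).
\]

For the lower bound, consider the one-step estimator
\[
T_k(\vec y)=\bar s-\frac1{kI}\sum_{j=1}^k\ell'(y_j-\bar s),\qquad\bar s=\frac1k\sum_{j=1}^ky_j-\E\xi_1.
\]
It satisfies $T_k(\vec y+s\vec1)=T_k(\vec y)+s$. Under $h^{\otimes k}$, Taylor's formula gives $\sqrt{kI}\,T_k=S_k+o_\prob(1)$. Let $[-z,z]$ be the set where $\phi_{1-\lambda\rho}\ge\phi_1$, and put $B_k=\{\sqrt{kI}\,\abs{T_k}\le z\}$. Then $\pi_{d,k}(B_k)\to\int_{-z}^z\phi_{1-\lambda\rho}$.

Under $h^{\otimes k}$, the distribution function of $\sqrt{kI}\,T_k$ converges uniformly to that of $\phi_1$. Among intervals of length $2z$, the centered one has the largest Gaussian measure. Hence $(\nu*h^{\otimes k})(B_k)\le\int_{-z}^z\phi_1+o(1)$, uniformly over probability measures $\nu$. Since $\Pi_d$ is within $o(1)$ of $\Sd$, the lower bound follows.
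\end{proof}

For $\alpha=1$, Example~\ref{ex: Cauchy} gives $\Delta(d,d)\to\TV(\phi_1,\phi_{1/2})\approx0.166$. The corresponding distance for $\alpha=2$ equals one in every dimension.

\section{Location and scatter halfspace depth in high dimension}\label{sec: depth}

The halfspace depth $\mathcal D(\vec x;P)$ is the infimum of the probabilities of the closed halfspaces that contain $\vec x$. For $P$ symmetric about the origin, the scatter halfspace depth of a positive definite matrix $\mathbf\Sigma$ is
\[
\mathcal{SD}(\mathbf\Sigma;P)=\inf_{\vec u\ne\vec0}\min\Big\{\prob\big(\inner{\vec X,\vec u}^2\le\vec u^{\mathsf T}\mathbf\Sigma\vec u\big),\ \prob\big(\inner{\vec X,\vec u}^2\ge\vec u^{\mathsf T}\mathbf\Sigma\vec u\big)\Big\}.
\]
For independent Cauchy coordinates, its maximum is $(2/\pi)\arctan(d^{-1/4})$ \citep[Theorem~4.4]{PVB2018}. Theorem~\ref{th: de Finetti} shows that independent stable coordinates give the smallest possible order of this maximum, for every $\alpha\in(0,2)$.

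\begin{corollary}
Let $\alpha\in(0,2)$.
\begin{enumerate}
\item For every $P\in\Sd$ there is a scale mixture $P'$ of $\vec Z$ such that
\[
\sup_{\vec x}\abs{\mathcal D(\vec x;P)-\mathcal D(\vec x;P')}\le C_\alpha/d,\qquad\sup_{\mathbf\Sigma}\abs{\mathcal{SD}(\mathbf\Sigma;P)-\mathcal{SD}(\mathbf\Sigma;P')}\le C_\alpha/d.
\]
\item As $d\to\infty$,
\[
\inf_{P\in\Sd}\ \max_{\mathbf\Sigma}\mathcal{SD}(\mathbf\Sigma;P)\asymp d^{-(2-\alpha)/(2+2\alpha)},
\]
and the law of $\vec Z$ attains this order.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $R$ from Theorem~\ref{th: de Finetti}. By~\eqref{eq: projection} and the case $k=1$, every one-dimensional projection of $\vec X$ is within $C_\alpha/d$ of the same projection of $R\vec Z$. This gives (i).

Put $r=d^{1/\alpha-1/2}$. By \citet[Section~4]{BN2025}, the maximum scatter depth equals the common value of $\prob(\abs{X_1}\le\sigma/r)$ and $\prob(\abs{X_1}\ge\sigma)$ at the $\sigma>0$ where the two agree. For $x>0$, we have $\prob(\abs{Z_1}\le x)\asymp\min\{1,x\}$ and $\prob(\abs{Z_1}\ge x)\asymp\min\{1,x^{-\alpha}\}$. Comparing $x$ with $r^{1/(1+\alpha)}$ shows that, for every $x>0$, the smaller of
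\[
\prob(\abs{Z_1}\le x/r)\quad\text{and}\quad\prob(\abs{Z_1}\ge x)
\]
is at most $Cr^{-\alpha/(1+\alpha)}$, while their sum is at least $cr^{-\alpha/(1+\alpha)}$. The first fact bounds the maximum depth of $\vec Z$ from above. The second, averaged over $x=\sigma/R$, shows that the maximum depth of any $P\in\Sd$ is at least $cr^{-\alpha/(1+\alpha)}-C/d$. Finally, $r^{-\alpha/(1+\alpha)}=d^{-(2-\alpha)/(2+2\alpha)}$ and $(2-\alpha)/(2+2\alpha)<1$.\end{proof}

\begingroup
\small
\setlength{\bibsep}{2pt}
\begin{thebibliography}{99}

\bibitem[Bo\v{c}inec and Nagy(2025)]{BN2025}
Bo\v{c}inec, F. and Nagy, S. (2025). Location and scatter halfspace median under $\alpha$-symmetric distributions. \emph{J. Nonparametr. Stat.}, doi:10.1080/10485252.2025.2600417.

\bibitem[Bretagnolle et~al.(1966)]{BDK1966}
Bretagnolle, J., Dacunha-Castelle, D., and Krivine, J.-L. (1966). Lois stables et espaces $L^p$. \emph{Ann. Inst. H. Poincar\'e Sect. B}, 2:231--259.

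\bibitem[Cambanis et~al.(1983)]{CKS1983}
Cambanis, S., Keener, R., and Simons, G. (1983). On $\alpha$-symmetric multivariate distributions. \emph{J. Multivariate Anal.}, 13:213--233.

\bibitem[Chen et~al.(2018)]{CGR2018}
Chen, M., Gao, C., and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.}, 46:1932--1960.

\bibitem[Chen and Tyler(2004)]{ChenTyler2004}
Chen, Z. and Tyler, D.~E. (2004). On the behavior of Tukey's depth and median under symmetric stable distributions. \emph{J. Statist. Plann. Inference}, 122:111--124.

\bibitem[Diaconis and Freedman(1987)]{DF1987}
Diaconis, P. and Freedman, D. (1987). A dozen de~Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 23:397--423.

\bibitem[Diaconis and Freedman(1988)]{DF1988}
Diaconis, P. and Freedman, D. (1988). Conditional limit theorems for exponential families and finite versions of de~Finetti's theorem. \emph{J. Theoret. Probab.}, 1:381--410.

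\bibitem[Eaton(1981)]{Eaton1981}
Eaton, M.~L. (1981). On the projections of isotropic distributions. \emph{Ann. Statist.}, 9:391--400.

\bibitem[Efron and Hinkley(1978)]{EfronHinkley1978}
Efron, B. and Hinkley, D.~V. (1978). Assessing the accuracy of the maximum likelihood estimator: Observed versus expected Fisher information. \emph{Biometrika}, 65:457--487.

\bibitem[Fisher(1934)]{Fisher1934}
Fisher, R.~A. (1934). Two new properties of mathematical likelihood. \emph{Proc. Roy. Soc. London Ser. A}, 144:285--307.

\bibitem[Gneiting(1998)]{Gneiting1998}
Gneiting, T. (1998). On $\alpha$-symmetric multivariate characteristic functions. \emph{J. Multivariate Anal.}, 64:131--147.

\bibitem[Kerns and Sz\'ekely(2006)]{KernsSzekely2006}
Kerns, G.~J. and Sz\'ekely, G.~J. (2006). De~Finetti's theorem for abstract finite exchangeable sequences. \emph{J. Theoret. Probab.}, 19:589--608.

\bibitem[Koldobsky(2009)]{Koldobsky2009}
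Koldobsky, A. (2009). Positive definite functions and multidimensional versions of random variables. arXiv:0903.1433.

\bibitem[Kotlarski(1967)]{Kotlarski1967}
Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.}, 20:69--76.

\bibitem[Mass\'e and Theodorescu(1994)]{MT1994}
Mass\'e, J.-C. and Theodorescu, R. (1994). Halfplane trimming for bivariate distributions. \emph{J. Multivariate Anal.}, 48:188--202.

\bibitem[Misiewicz(1996)]{Misiewicz1996}
Misiewicz, J.~K. (1996). Substable and pseudo-isotropic processes. Connections with the geometry of subspaces of $L_\alpha$-spaces. \emph{Dissertationes Math.}, 358.

\bibitem[Paindaveine and Van~Bever(2018)]{PVB2018}
Paindaveine, D. and Van~Bever, G. (2018). Halfspace depths for scatter, concentration and shape matrices. \emph{Ann. Statist.}, 46:3276--3307.

\bibitem[Richards(1986)]{Richards1986}
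Richards, D.~St.~P. (1986). Positive definite symmetric functions on finite dimensional spaces. I. Applications of the Radon transform. \emph{J. Multivariate Anal.}, 19:280--298.

\bibitem[Schoenberg(1938)]{Schoenberg1938}
Schoenberg, I.~J. (1938). Metric spaces and completely monotone functions. \emph{Ann. of Math.}, 39:811--841.

\bibitem[van~der Vaart(1998)]{vanderVaart1998}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Zolotarev(1986)]{Zolotarev1986}
Zolotarev, V.~M. (1986). \emph{One-dimensional Stable Distributions}. American Mathematical Society.

\end{thebibliography}
\endgroup

\end{document}
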